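# How Much Hay per Needle? The Exact Regret of Probability-of-Hit

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-of-Hit (PoH) spends each batch of a perturbation screen on the candidates most likely to exceed a threshold. We ask how many experiments it wastes when its model is correct, and how many any method must waste. We study libraries made of finitely many large gene modules, under an arbitrary nondegenerate Gaussian prior. For every such prior, the expected waste of PoH after $T$ rounds is asymptotic to an explicit positive constant times
$$\frac{\sqrt T}{\log T\,\sqrt{\log\log T}}.$$
The optimal waste has order $\log T$, and we determine its dependence on the prior up to a universal factor. Ranking candidates by the $r$-th posterior moment of their exceedance attains this order if and only if $r>1$. PoH is the case $r=0$, and expected improvement over the threshold is the case $r=1$.

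## 1 Introduction

A perturbation screen succeeds when it finds many genes whose effect exceeds a threshold $\tau$. Rubbi et al. (2026) formalize this goal as *hit discovery* and propose PoH, which ranks candidates by their posterior probability of being a hit. Their stated guarantee is that asymptotically at least half of the experiments are hits. It leaves open what happens to the other half, and whether another rule would waste less.

We answer both questions for a library in which genes of the same functional module share one effect and hits do not run out. This is an idealization of the pathway structure in their benchmarks. No margin around the threshold is assumed.

The waste of PoH has a single dominant cause. A module of true hits gets unlucky early readings and is set aside. PoH then settles on a module just below the threshold. It returns to the first module only if the score of the second falls to a record low, and such records deepen at the pace of the law of the iterated logarithm.

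**Contributions.**

- We find the regret of PoH, including its leading constant, for every nondegenerate Gaussian prior and every fixed batch size (Theorem 4.1).
- We show that the optimal regret has order $\log T$. A closed-form acquisition function attains it asymptotically within a factor independent of the prior, the number of modules and the batch size (Theorem 4.2).
- We show that this order is missed by expected improvement over the threshold, and by every uniformly good bandit optimizer (Theorem 4.3).

## 2 Related Work

**Threshold-based acquisition.** PoH is the probability of improvement of Kushner (1964) with a fixed target. Cai et al. (2021) propose this rule and expected improvement over a threshold, and evaluate both empirically. The flat-prior version of PoH is an index of Tabata et al. (2020), which Jourdan et al. (2026) analyze for identifying one good arm. Those guarantees concern error probability and stopping time, whereas we count misses. Higher moments of the improvement were introduced by Schonlau et al. (1998). Our rule is theirs with the incumbent replaced by $\tau$.

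**Active search.** Garnett et al. (2012) show that myopic search can be arbitrarily worse than lookahead, and Jiang et al. (2018) prove a lower bound on the cost of batching. Both use specially constructed priors. Our separation holds for every prior in the model.

**Satisficing and Bayesian bandits.** Bandits with a target level are studied by Reverdy et al. (2017), Michel et al. (2023) and Feng et al. (2024). The last two obtain bounded regret for each fixed instance that has a good arm. Their bounds weight a miss by its shortfall and diverge as the relevant gaps close. Under a continuous prior, instances with vanishing gaps determine the growth rate. Lai (1987) exploited this for ordinary regret and obtained the order $\log^2T$; Atsidakou et al. (2023) give finite-time versions. We know of no earlier determination of the corresponding order for the number of misses.

**Boundary crossing.** We use the theorem of Darling and Erdős (1956) and the nonlinear renewal theorem of Lai and Siegmund (1977). Evaluating a small crossing probability through a likelihood ratio and its overshoot is a classical method of sequential analysis (Siegmund, 1985).

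## 3 Setting

### 3.1 Perturbation Space and Predictive Model

The library has $K\ge2$ modules, each containing more genes than the budget can test. Every gene in module $i$ has response $\theta_i$, where
$$\theta\sim\mathcal N(m,\Sigma),\qquad \Sigma\text{ positive definite}.$$
Testing a gene returns its response plus independent $\mathcal N(0,\lambda)$ noise, with $\lambda>0$. The experimenter uses the exact posterior.

We write $\pi_i$ and $\pi_{ij}$ for the prior densities of $\theta_i$ and $(\theta_i,\theta_j)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 3.2 Batch Protocol

In each of $T$ rounds a policy tests $b$ new genes. A rule that ranks genes by a posterior score takes its whole batch from one top-scoring module, with ties between modules broken at random. Our general lower bound also covers policies that mix modules within a batch. All limits are as $T\to\infty$ with the other parameters fixed.

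### 3.3 Hit Discovery Objective

Let $H_T$ count the tested genes with response above $\tau$. An oracle scores $Tb$ hits whenever a hit exists. The *hit regret* is
$$R_T=\mathbb E\big[\,Tb\,\mathbf 1\{\max_i\theta_i>\tau\}-H_T\big].$$
Equivalently, $R_T$ is the expected number of misses made while a hit was available.

## 4 Counting the Hay

### 4.1 Acquisition Functions

Let $\mu_i$ and $\sigma_i$ be the current posterior mean and standard deviation of $\theta_i$, and put $z_i=(\mu_i-\tau)/\sigma_i$. PoH maximizes $\Phi(z_i)$, or equivalently $z_i$.

For $r>0$, the *$r$-th moment rule* maximizes
$$J_i=\mathbb E\big[(\theta_i-\tau)_+^r\mid\text{data}\big]=\sigma_i^r\,\psi(z_i),\qquad \psi(z)=\int_0^\infty u^r\phi(u-z)\,du .$$
For $r=2$, this is $J_i=\sigma_i^2\big[(1+z_i^2)\Phi(z_i)+z_i\phi(z_i)\big]$.

### 4.2 Analysis

The constant for PoH involves the classical overshoot function
$$\nu(x)=\frac2{x^2}\exp\Big(-2\sum_{k\ge1}\frac{\Phi(-x\sqrt k/2)}{k}\Big),\qquad x>0 .$$
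Define
$$\Gamma_i=\mathbb E\Big[\mathbf 1\{\theta_k<\tau\ \ \forall k\ne i\}\sum_{j\ne i}\nu\big((\tau-\theta_j)\sqrt{b/\lambda}\big)\ \Big|\ \theta_i=\tau\Big]>0 .$$

**Theorem 4.1 (Exact regret of Probability-of-Hit).** PoH satisfies
$$R_T\sim\Big(\sum_{i=1}^K\pi_i(\tau)\,\Gamma_i\Big)\frac{\sqrt{8\lambda bT}}{\log T\,\sqrt{\log\log T}} .$$

The optimal regret is governed instead by the density of *two* modules lying at the threshold:
$$D=\sum_{i<j}\pi_{ij}(\tau,\tau)\;\mathbb P\big(\theta_k<\tau\ \ \forall k\ne i,j\ \big|\ \theta_i=\theta_j=\tau\big)>0 .$$

**Theorem 4.2 (The optimal regret is logarithmic).**

(a) Every policy satisfies $\liminf R_T/\log T\ge\lambda D$, even if it knows $T$.

(b) For each $r>1$ there is a constant $C_r$, depending only on $r$, such that the $r$-th moment rule satisfies $\limsup R_T/\log T\le C_r\lambda D$. Moreover, for every $T\ge1$,
$$R_T\le Kb+C_r\lambda(1+\log T)\sum_{i<j}\big(\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2\big)^{-1/2}.$$

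Following Lai and Robbins (1985), call a policy *uniformly good* if, for every fixed $\theta$, its expected ordinary regret against $\max_i\theta_i$ is $o(T^\epsilon)$ for all $\epsilon>0$.

**Theorem 4.3 (Rules that miss the optimal order).**

(a) For $0<r<1$, the $r$-th moment rule has $R_T\ge T^{(1-r)/2}$ for all large $T$. For $r=1$, it has $R_T\ge(\log T)^{2-o(1)}$.

(b) Every uniformly good policy has $R_T/\log T\to\infty$.

**Remark 4.4 (Larger batches help PoH).** The function $\nu$ is strictly decreasing, because
$$(\log\nu)'(x)=-\frac2x+\sum_{k\ge1}\frac{\phi(x\sqrt k/2)}{\sqrt k}<-\frac2x+\int_0^\infty\frac{\phi(x\sqrt u/2)}{\sqrt u}\,du=0 .$$
Compare two fixed batch sizes at the same total budget $Tb$. By Theorem 4.1, once the budget is large, PoH finds strictly more hits in expectation with the larger batch, although it receives feedback less often.

**Proof sketch.** Take $b=\lambda=1$ and $\tau=0$. Consider PoH testing module $i$ for the $n$-th time, where $-\sqrt{2\log\log n/n}<\theta_i\le0$. The lowest hit probability that this module has shown has mean about $1/(\log n\log\log n)$. Every other module was set aside just below that level, and $\nu$ measures how far below. The remaining hit probabilities of those modules add up to the chance that a hit is being overlooked. Multiplying by the width of the range of $\theta_i$ and summing over $n$ gives Theorem 4.1.

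A moment rule also sees the scale $\sigma_i$, so its interest in a borderline module fades. For $r>1$, we bound its chance of an avoidable miss by an integrable function of $(\sqrt n\,\theta_i,\sqrt n\,\theta_j)$. The prior mean of this function is $O(1/n)$. Appendices A–D contain the full proofs.

## 5 Conclusion

In a modular library, the fraction of the budget that PoH wastes tends to zero, but the amount is nearly $\sqrt T$ where $\log T$ suffices. Uniformly good optimizers also miss the best order. This gives a precise form to the view of Rubbi et al. that hit discovery needs its own acquisition functions. The expected squared exceedance is one that attains the optimal order.

## 6 Limitations and Future Work

The model has a fixed number of inexhaustible modules and a correctly specified prior. Theorem 4.1 involves iterated logarithms, so it should not be read as a numerical prediction for a ten-round screen. We report no experiments. The optimal coefficient of $\log T$ is determined only up to a universal factor, and its exact value remains open.

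## References

- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Cai, X., Gomes, S., Scarlett, J. (2021). Lenient regret and good-action identification in Gaussian process bandits. *ICML*.
- Darling, D. A., Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.
- Feng, Q., Ma, T., Zhu, R. (2024). Satisficing regret minimization in bandits. arXiv:2406.06802.
- Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., Mann, R. (2012). Bayesian optimal active search and surveying. *ICML*.
- Jiang, S., Malkomes, G., Moseley, B., Garnett, R. (2018). Efficient nonmyopic active search with applications in drug and materials discovery. arXiv:1811.08871.
- Jourdan, M., Delahaye-Duriez, A., Réda, C. (2026). An anytime algorithm for good arm identification. *JMLR* 27.
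- Kushner, H. J. (1964). A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *J. Basic Eng.* 86.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- Lai, T. L., Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lai, T. L., Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* 5.
- Michel, T., Hajiabolhassan, H., Ortner, R. (2023). Regret bounds for satisficing in multi-armed bandit problems. *TMLR*.
- Reverdy, P., Srivastava, V., Leonard, N. E. (2017). Satisficing in multi-armed bandit problems. *IEEE Trans. Automat. Control* 62.
- Rubbi, A., Merchant, A., Ogden, S., Akbarnejad, A., Liò, P., Vakili, S., Lotfollahi, M. (2026). Many needles in a haystack: Active hit discovery for perturbation experiments. arXiv:2605.10196.
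- Schonlau, M., Welch, W. J., Jones, D. R. (1998). Global versus local search in constrained optimization of computer models. *IMS Lecture Notes* 34.
- Siegmund, D. (1985). *Sequential Analysis*. Springer.
- Tabata, K., Nakamura, A., Honda, J., Komatsuzaki, T. (2020). A bad arm existence checking problem. *Machine Learning* 109.

## A Preliminaries

**Normalization.** Batch means are sufficient statistics. For the ranking rules, replacing $\theta$ by $(\theta-\tau)\sqrt{b/\lambda}$ reduces the problem to $\tau=0$ and $b=\lambda=1$. This divides $R_T$ by $b$, multiplies $\pi_i$ by $\sqrt{\lambda/b}$, and multiplies $\pi_{ij}$ by $\lambda/b$. We use this normalization except in C.1 and D.2. Constants $c,C>0$ may depend on the prior and change from line to line.

Generate the observations $\theta_j+\varepsilon_{j,1},\theta_j+\varepsilon_{j,2},\dots$ of each module in advance. Put
$$W_j(k)=\sum_{l\le k}\varepsilon_{j,l},\qquad S_j(k)=k\theta_j+W_j(k),\qquad V=1+\max_j\sup_{k\ge1}\frac{|S_j(k)|}{k}.$$
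A *state* is a vector $(n_1,\dots,n_K)$ of observation counts. In a given state write $S_j=S_j(n_j)$ and $\bar y_j=S_j/n_j$, with $\bar y_j=0$ if $n_j=0$. Let $\Lambda=\Sigma^{-1}$.

**Lemma A.1 (Form of the posterior).** In every state,
$$\sigma_j^{-2}=n_j+c_j,\qquad z_j=\frac{S_j+d_j}{\sqrt{n_j+c_j}},\qquad d_j=c_j\mu_j+[\Lambda(m-\mu)]_j .$$
Here $1/\Sigma_{jj}\le c_j\le\Lambda_{jj}$ and $|d_j|\le CV$, and $c_j\to\Lambda_{jj}$ as all counts tend to infinity. In particular, $|z_j|\le CV\sqrt{1+n_j}$. For $n_j\ge1$,
$$\mu_j=\bar y_j+O\Big(\frac V{n_j}\Big),\qquad z_j=\frac{S_j}{\sqrt{n_j}}+O\Big(\frac V{\sqrt{n_j}}\Big),\qquad z_j^2=\frac{S_j^2}{n_j}+2d_j\bar y_j-c_j\bar y_j^2+O\Big(\frac{V^2}{n_j}\Big).$$
For $i\ne j$, the posterior correlation satisfies $|\rho_{ij}|\le C/\sqrt{(1+n_i)(1+n_j)}$.

*Proof.* The posterior precision is $P=\Lambda+\operatorname{diag}(n_1,\dots,n_K)$, and $P\mu=\Lambda m+S$. Hence $P(\mu-\bar y)=\Lambda(m-\bar y)$, so $|\mu|\le CV$. Row $j$ of the first identity reads $n_j\mu_j=S_j+[\Lambda(m-\mu)]_j$. The Schur complement formula gives
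$$c_j=\Lambda_{jj}-\Lambda_{j,-j}(P_{-j,-j})^{-1}\Lambda_{-j,j}.$$
The assertions about $c_j,d_j,\mu_j,z_j$ follow from these identities.

Similarly, the posterior precision of $(\theta_i,\theta_j)$ is $\operatorname{diag}(n_i,n_j)+A$. In the positive semidefinite order, $A$ lies between the prior precision of this pair and the corresponding block of $\Lambda$. Thus $\rho_{ij}=-A_{ij}/\sqrt{(n_i+A_{ii})(n_j+A_{jj})}$ obeys the stated bound. ∎

We use two published results. Write $\beta_n=\sqrt{2\log\log n}$ and $\ell_n=\log n\,\log\log n$.

**Darling–Erdős theorem.** Let $W$ be a standard Gaussian random walk and $Z_n=\max_{k\le n}W(k)/\sqrt k$. Then
$$\beta_nZ_n-2\log\log n-\tfrac12\log\log\log n+\tfrac12\log4\pi$$
converges to the law with distribution function $\exp(-e^{-x})$. Since $\Phi(-x)\sim\phi(x)/x$, it follows that
$$\ell_n\Phi(-Z_n)\Rightarrow\mathrm{Exp}(1).\tag{DE}$$

**Nonlinear renewal theorem** (Lai and Siegmund, 1977; Siegmund, 1985, Chapters VIII–IX). Let $S$ be a random walk with $\mathcal N(\vartheta,1)$ steps, where $\vartheta\ne0$. As $x\to\infty$, the overshoot of $S(k)^2/(2k)$ at its first passage above $x$ converges in law to a variable $O$. This variable has a density, and $\mathbb Ee^{-O}=\nu(|\vartheta|)$.

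We also use the following consequence of Doob's inequality, valid for $u,x>0$:
$$\mathbb P\Big(\max_{u\le k\le2u}|W(k)|/\sqrt k>x\Big)\le2e^{-x^2/4}.\tag{1}$$

## B Proof of Theorem 4.1

Fix a module $i$. Let $U_n$ be the event that $\theta_i\le0<\max_j\theta_j$ and PoH at some time selects module $i$ while $n_i=n$. Let $U_n'\subseteq U_n$ require this selection to occur by round $n+1+\log n$. We will prove
$$\mathbb P(U_n')\sim\mathbb P(U_n)\sim\pi_i(0)\,\Gamma_i\,\frac{\beta_n}{\ell_n\sqrt n}.\tag{2}$$

**Step 0: Events.** Take $n$ large, and set $\eta=1/\log n$ and $k_0=\lceil\log^6n\rceil$. Define
$$a=-\min_{k_0\le k\le n}S_i(k)/\sqrt k,$$
and let $k^*$ be the minimizer. Let $t^*$ be the round in which module $i$ is selected with $n_i=k^*$, or $\infty$ if there is no such round.

Let $\mathcal F_0$ be generated by $\theta_i$ and the entire noise sequence of module $i$. Let $\mathcal F_t$ add the tie-breaking variables and the data observed before round $t$. Then $a$ and $k^*$ are $\mathcal F_0$-measurable, and $t^*$ is a stopping time.

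Given $\mathcal F_t$, the law of $\theta_{-i}$ is the usual posterior conditioned on $\theta_i$. Its scores are
$$\tilde z_j=\frac{z_j+\rho_{ij}(\theta_i-\mu_i)/\sigma_i}{\sqrt{1-\rho_{ij}^2}},\qquad j\ne i .$$
These scores do not change when module $i$ is tested.

The event
$$G=\Big\{V\le\log n,\ \ \max_{k\le n}|W_i(k)|/\sqrt k\le\log n\Big\}$$
has probability $1-o(1/n)$, by Gaussian tail bounds. On $G$, Lemma A.1 shows that in every state with $k_0\le n_i\le n$,
$$|z_i-S_i/\sqrt{n_i}|\le\eta/2,\qquad|\tilde z_j-z_j|\le\eta/2 .\tag{3}$$
Indeed, both errors are $O(\log n/\sqrt{k_0})$.

With scores and counts evaluated at $t^*$, define
$$A^+=\{t^*<\infty,\ \tilde z_j\le-a+\eta\ \ \forall j\ne i\},$$
$$A^-=\Big\{t^*<\infty,\ \tilde z_j\le-a-2\eta\ \ \forall j\ne i,\ \ \sum_{j\ne i}n_j\le\log n\Big\}.$$
By (3), $G\cap\{t^*<\infty\}\subseteq A^+$. On $G\cap A^-$, (3) shows inductively that module $i$ has the strictly largest score from round $t^*$ until it has been selected with count $n$.

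Let $q=\mathbb P(\exists j\ne i:\theta_j>0\mid\mathcal F_{t^*})$. The two preceding observations give
$$\mathbb E[q;A^-,\theta_i\le0]-o(1/n)\le\mathbb P(U_n')\le\mathbb P(U_n)\le\mathbb E[q;A^+,\theta_i\le0]+o(1/n).\tag{4}$$
For $s\ge0$, let $\mathbb P_s$ and $\mathbb E_s$ denote conditioning on $\theta_i=-s\beta_n/\sqrt n$.

### B.1 The lowest score of a borderline module

Put $W=-W_i$ and $M=\max_{k_0\le k\le n}W(k)/\sqrt k$. Under $\mathbb P_s$,
$$a=\max_{k_0\le k\le n}\Big(W(k)/\sqrt k+s\beta_n\sqrt{k/n}\Big)\ge M.$$

**Lemma B.1.**

(i) If $s<1$, then $a/\beta_n\to1$ in probability and $\ell_n\Phi(-a)\Rightarrow\mathrm{Exp}(1)$.

(ii) If $s>1$, then $\ell_n\Phi(-a+\eta)\to0$ in probability.

(iii) $\mathbb E[(\ell_n\Phi(-M+\eta))^2]$ is bounded as $n\to\infty$.

*Proof.* (i) The maximum of $W(k)/\sqrt k$ over $k<k_0$ is $o_P(\beta_n)$ by (DE). The same holds over $n/\log n\le k\le n$, by applying (1) to $O(\log\log n)$ dyadic blocks. Since $s<1$, the latter range contains the maximizer defining $a$ with probability tending to zero.

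On the remaining range, the drift term is at most $\beta_n/\sqrt{\log n}=o(1/\beta_n)$. Thus $a=Z_n+o_P(1/\beta_n)$, and (DE) applies.

(ii) The term $k=n$ gives $a\ge s\beta_n-O_P(1)$, which suffices.

(iii) The variable is at most $\ell_n$. For $27\le y\le\ell_n$, put $L=\lfloor y^{1/3}\rfloor$ and $v=\lfloor n^{1/L}\rfloor$. For large $n$, uniformly in $y$, we have $\log v\ge\sqrt{\log n}$ and $\ell_v\ge\ell_n/(4L)$. Define $x$ by $\ell_v\Phi(-x)=1$, so that $x\asymp\beta_n$.

The processes
$$W^{(j)}(l)=v^{-j/2}\big[W(v^j(1+l))-W(v^j)\big],\qquad0\le l<v,\quad0\le j<L,$$
are independent standard Gaussian random walks. By (DE), each satisfies $\max_{k_0\le l<v}W^{(j)}(l)/\sqrt l\ge x$ with probability $1-e^{-1}+o(1)\ge1/2$. As in (i), the indices $l<k_0$ are negligible.

Suppose this happens for some $j$ with $|W(v^j)|\le v^{j/2}\log n$. Then
$$M\ge x\sqrt{k_0/(k_0+1)}-\log n/\sqrt{k_0}\ge x-\eta,$$
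so $\ell_n\Phi(-M+\eta)\le2\ell_n/\ell_v\le8L\le y$. Consequently,
$$\mathbb P\big(\ell_n\Phi(-M+\eta)>y\big)\le2^{-\lfloor y^{1/3}\rfloor}+2Le^{-(\log n)^2/2}.$$
Integrating against $2y\,dy$ up to $\ell_n$ proves (iii). ∎

### B.2 The hit probabilities of the other modules

Let $X^\pm=q\,\mathbf 1_{A^\pm}/\Phi(-a)$.

**Lemma B.2.** For $s<1$, both $\mathbb E_s[X^+\mid\mathcal F_0]$ and $\mathbb E_s[X^-\mid\mathcal F_0]$ converge in probability to $\Gamma_i$.

*Proof.* By passing to subsequences, we may fix the noise of module $i$ and assume that $a/\beta_n\to1$. We may also assume that this noise obeys the law of the iterated logarithm. The union bound then gives
$$X^\pm\le K\Phi(-a+\eta)/\Phi(-a)\le2K$$
for large $n$.

The law of $\theta_{-i}$ under $\mathbb P_s$ converges in total variation to its law given $\theta_i=0$. By bounded convergence, it therefore suffices to fix $\theta_{-i}=\vartheta$, with no zero coordinate, and show that the means of $X^\pm$ tend to
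$$\mathbf 1\{\vartheta_j<0\ \ \forall j\}\sum_{j\ne i}\nu(|\vartheta_j|).$$

For almost every realization of the remaining noise, $V$ is bounded in $n$ and $G$ holds for large $n$. The following estimates are for such a realization.

When $n_i<k_0$, Lemma A.1 and the law of the iterated logarithm give $|z_i|=o(a)$. Together with (3), this gives $z_i\ge-a-\eta$ whenever $n_i\le n$. Hence
$$\text{every module selected while }n_i\le n\text{ has score at least }-a-\eta.\tag{5}$$

If some $\vartheta_j>0$, then $z_j$ is bounded below over all states. At $t^*$ we would have $z_j\le-a+\eta$. So $t^*=\infty$ and $X^\pm=0$ for large $n$.

Now suppose that all $\vartheta_j<0$. Since $z_j=(\vartheta_j+o(1))\sqrt{n_j}$ as $n_j\to\infty$, (5) limits each module $j\ne i$ to $O(a^2)$ selections while $n_i\le n$. Thus $t^*<\infty$, and $\sum_{j\ne i}n_j=O(a^2)\le\log n$ at $t^*$.

Call a state *deep* if all its scores are at most $-a/2$. Since $|z_k|\le CV\sqrt{1+n_k}$, all counts tend to infinity uniformly over deep states. In these states, $\bar y$ and $\mu$ converge to the vector with $i$-th coordinate $0$ and other coordinates $\vartheta$. Lemma A.1 then gives, uniformly over deep states,
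$$z_j^2/2=\zeta_j(n_j)+o(1),\qquad\zeta_j(k):=S_j(k)^2/(2k)+e_j\qquad(j\ne i),\tag{6}$$
where the constant $e_j$ depends only on the prior and $\vartheta$.

Let $N_j(x)=\min\{k\ge1:\zeta_j(k)>x\}$. We claim that, for each $\delta>0$ and large $n$,
$$N_j(a^2/2-\delta)\le n_j(t^*)\le N_j(a^2/2+\delta).\tag{7}$$
At $t^*$ all scores are at most $-a+\eta$. The state is deep, so (6) and $a\eta\to0$ give the first inequality.

If the second inequality failed, module $j$ would be selected before $t^*$ with count $N_j(a^2/2+\delta)$. This count tends to infinity, so $S_j<0$ there, and Lemma A.1 gives $z_j\le-a+o(1)$. As $z_j$ is the largest score, the state is deep. Now (6) gives $z_j<-a-\eta$, contradicting (5). This proves (7).

By the nonlinear renewal theorem, the probability that the two ends of (7) differ tends to $\mathbb P(O_j\le2\delta)$, where $O_j$ is the limiting overshoot for drift $\vartheta_j$. Letting $\delta\downarrow0$ shows that $n_j(t^*)=N_j(a^2/2)$ with probability tending to one. By (3) and (6), at $t^*$ we have
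$$\tilde z_j^2/2-a^2/2\Rightarrow O_j,\qquad\Phi(\tilde z_j)/\Phi(-a)\Rightarrow e^{-O_j}.$$
Since $O_j>0$ almost surely, both $A^+$ and $A^-$ have probability tending to one.

Finally, the correlation $\rho$ of any two coordinates of $\theta_{-i}$ given $\mathcal F_{t^*}$ tends to zero, by Lemma A.1. Considering their standardized sum, the probability that both are positive is at most
$$\Phi\big(-(a-\eta)\sqrt{2/(1+\rho)}\big)=o(\Phi(-a)).$$
Bonferroni's inequalities give $q=\sum_{j\ne i}\Phi(\tilde z_j)+o(\Phi(-a))$. Taking expectations of the bounded terms $\mathbf 1_{A^\pm}\Phi(\tilde z_j)/\Phi(-a)$ completes the proof. ∎

### B.3 Completing the proof

Integrating over $\theta_i$ gives
$$\frac{\ell_n\sqrt n}{\beta_n}\,\mathbb E[q;A^\pm,\theta_i\le0]=\int_0^\infty\pi_i\Big(\frac{-s\beta_n}{\sqrt n}\Big)\,\mathbb E_s\big[\ell_n\Phi(-a)X^\pm\big]\,ds.\tag{8}$$
The variable inside $\mathbb E_s$ is at most $K\ell_n\Phi(-a+\eta)\le K\ell_n\Phi(-M+\eta)$. By Lemma B.1(iii), it is bounded in $L^2$, uniformly in $s$ and $n$.

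Conditioning on $\mathcal F_0$ and applying Lemmas B.1 and B.2, its expectation tends to $\Gamma_i$ for $s<1$ and to $0$ for $s>1$. The integral over $[0,2]$ therefore tends to $\pi_i(0)\Gamma_i$.

For $s\ge2$, the term $k=n$ in the definition of $a$ gives
$$\mathbb E_s\Phi(-a+\eta)\le\Phi\big((\eta-s\beta_n)/\sqrt2\big)\le(\log n)^{-3s^2/8}.$$
The rest of the integral in (8) thus tends to zero. With (4), this proves (2).

The contribution of module $i$ to $R_T$ lies between $\sum_{1\le n\le T-1-\log T}\mathbb P(U_n')$ and $\sum_{0\le n<T}\mathbb P(U_n)$. Moreover,
$$\sum_{3\le n<T}\frac{\beta_n}{\ell_n\sqrt n}=\sum_{3\le n<T}\frac{\sqrt2}{\sqrt n\,\log n\,\sqrt{\log\log n}}\sim\frac{\sqrt{8T}}{\log T\sqrt{\log\log T}}.$$
Summing over $i$ and undoing the normalization proves the theorem. ∎

## C Proof of Theorem 4.2

### C.1 The lower bound

Take $\tau=0$, with general $b$ and $\lambda$. In round $t$, reveal the first $tb$ observations of every module. These include everything the policy has seen. Their vector of means $Y$ is sufficient, and its noise variance is $w^2=\lambda/(tb)$ in each coordinate. Each of the $b$ tests in this round therefore contributes at least
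$$g(w)=\mathbb E\Big[\mathbb P(\max_k\theta_k>0\mid Y)-\max_k\mathbb P(\theta_k>0\mid Y)\Big]$$
to the regret. The integrand is nonnegative.

Fix $L>1$. For each pair $i<j$, consider the region
$$Y_i=wx,\quad Y_j=wy,\quad|x|,|y|\le L,\qquad Y_k\in[-L,-1/L]\quad(k\ne i,j).$$
These regions are disjoint for small $w$. Uniformly on them, the density of $Y$ approaches the prior density, and the posterior law of $(\theta-Y)/w$ approaches $\mathcal N(0,I)$. The integrand thus tends to
$$1-\Phi(-x)\Phi(-y)-\Phi(x\vee y)=\Phi(x\wedge y)\,\Phi(-(x\vee y)).$$
For independent standard normals $Z,Z'$, the integral of this limit over the plane is
$$2\iint_{x<y}\mathbb P(Z<x,\ Z'>y)\,dx\,dy=\mathbb E(Z'-Z)_+^2=1 .$$
Letting $L\to\infty$ gives $\liminf_{w\to0}g(w)/w^2\ge D$. Round $t$ therefore costs at least $(\lambda D-o(1))/t$, uniformly over policies. Summing over $t$ proves (a). ∎

### C.2 An inequality for two Gaussian variables

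For every $r>0$, the function $\psi$ is positive and continuous, with
$$\psi(z)\asymp z^r\quad(z\to\infty),\qquad\psi(z)\asymp\Phi(z)|z|^{-r}\quad(z\to-\infty).\tag{9}$$
Fix $r>1$. Choose $p\in(1,r)$ and $\kappa\in(p/r,1)$, and put
$$h(u)=\min(|u|^{-1/2},|u|^{-p}).$$
This function is integrable and decreasing in $|u|$.

**Lemma C.1.** Let $(X,Y)$ be jointly Gaussian with positive standard deviations $\sigma_X,\sigma_Y$. Suppose that $\sigma_X\le w$ and $\mathbb EY_+^r\le\mathbb EX_+^r$. For every event $E$ of probability at least $0.6$,
$$\mathbb P(X\le0<Y)\le C_r'\,\mathbb E\big[h(X/w)\,h(Y/w);E\big],$$
where $C_r'$ depends only on $r$.

*Proof.* Put $x=\mathbb EX/\sigma_X$ and $y=\mathbb EY/\sigma_Y$. The hypothesis gives $\sigma_Y/\sigma_X\le(\psi(x)/\psi(y))^{1/r}$.

Let $B$ be the event that both variables are within two standard deviations of their means. Then $\mathbb P(B)\ge0.9$, so $\mathbb P(B\cap E)\ge1/2$. On $B$,
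$$|X|/w\le|x|+2,\qquad|Y|/w\le(|y|+2)\big(\psi(x)/\psi(y)\big)^{1/r}.$$
Also, $\mathbb P(X\le0<Y)\le\min\{\Phi(-x),\Phi(y)\}\le\Phi(-x)^{1-\kappa}\Phi(y)^\kappa$. Hence, on $B$,
$$\frac{\mathbb P(X\le0<Y)}{h(X/w)h(Y/w)}\le\max_{\alpha\in\{1/2,\,p\}}\Big[\Phi(-x)^{1-\kappa}(|x|+2)^p\psi(x)^{\alpha/r}\Big]\Big[\Phi(y)^\kappa(|y|+2)^\alpha\psi(y)^{-\alpha/r}\Big].$$
Both brackets are bounded on $\mathbb R$, by (9) and $\alpha/r<\kappa<1$. Multiply through by the denominator and integrate over $B\cap E$. ∎

### C.3 Completing the upper bound

Selections of a module whose count is zero contribute at most $K$ to $R_T$. For $n\ge1$ and $j\ne i$, let $u_{ij}(n)$ be the probability that $\theta_i\le0<\theta_j$ and module $i$ is at some time selected with count $n$. Then
$$R_T\le K+\sum_{i\ne j}\sum_{1\le n<T}u_{ij}(n).$$

The round of that selection is a stopping time. In it, $J_j\le J_i$ and $\sigma_i\le n^{-1/2}$. Apply Lemma C.1 to the posterior, with $E$ the whole space, and take expectations:
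$$u_{ij}(n)\le C_r'\,\mathbb E\big[h(\sqrt n\,\theta_i)h(\sqrt n\,\theta_j)\big]\le C_r'\|h\|_1^2\,\frac{\sup\pi_{ij}}n .$$
Summing and undoing the normalization gives the finite-time bound.

For the asymptotic bound, fix $\delta>0$ and consider the same round. If $z_i>2\sqrt{\log n}$, the posterior probability of $\theta_i\le0$ is at most $n^{-2}$. Otherwise,
$$\max_kJ_k=J_i\le n^{-r/2}\psi(2\sqrt{\log n})\to0.$$
By Markov's inequality, $E=\{\max_k\theta_k\le\delta\}$ then has posterior probability at least $0.6$ for large $n$. Therefore
$$u_{ij}(n)\le n^{-2}+C_r'\,\mathbb E\big[h(\sqrt n\,\theta_i)h(\sqrt n\,\theta_j);E\big].$$
Rescaling the two coordinates and applying dominated convergence gives
$$\limsup_n\,n\,u_{ij}(n)\le C_r'\|h\|_1^2\,\pi_{ij}(0,0)\,\mathbb P(E\mid\theta_i=\theta_j=0).$$
Sum over $n$ and over ordered pairs, and let $\delta\downarrow0$. This gives $\limsup R_T/\log T\le2C_r'\|h\|_1^2D$ in normalized units, and proves (b). ∎

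## D Proof of Theorem 4.3

### D.1 Moments of order at most one

Fix $0<r\le1$ and a large constant $L$. Let $E_T$ be the event on which the following hold:

- $\theta_1\in[-T^{-1/2},0]$, and $\theta_j\in[-2,-1]$ for $j\ge2$;
- $|W_j(k)|\le Lk^{2/3}$ and $|\varepsilon_{j,k}|\le L\sqrt{\log(k+1)}$ for all $j$ and $k\ge1$;
- $W_1(k)^2\le k\big(L+\frac r4\log(T/k)\big)$ for $1\le k\le T$.

For large $L$, the noise conditions have probability at least $1/2$, uniformly in $T$. This follows from Gaussian tail bounds and from (1) on the blocks $[2^{-l-1}T,2^{-l}T]$. Hence $\mathbb P(E_T)\ge cT^{-1/2}$. We work on $E_T$, where $V\le C$.

By Lemma A.1, $z_1^2\le C+\frac r2\log(T/(n_1\vee1))$ during the first $T$ rounds. Since $\psi(z)\ge ce^{-z^2}$, we have
$$J_1\ge cT^{-r/2}$$
throughout these rounds. For $j\ge2$, Lemma A.1 and (9) give $e^{-C(1+n_j)}\le J_j\le Ce^{-cn_j}$. Thus module 1 is selected in all but $O(\log T)$ rounds.

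Consider a round in $(T/2,T]$ in which module 1 is selected. There $n_1\ge T/3$, $|z_1|\le C$, and $J_2\le J_1\le CT^{-r/2}$. It follows that $n_2\asymp\log T$.

When module 2 was last selected, it had $J_2\ge J_1\ge cT^{-r/2}$. By Lemma A.1, $z_2^2=S_2^2/n_2+O(1)$ in both states. So $z_2^2$ has since changed by $O(1+|\varepsilon_{2,n_2}|)=O(\sqrt{\log\log T})$. By (9), in the current round,
$$J_2\ge T^{-r/2}(\log T)^{-o(1)},\qquad\Phi(z_2)\asymp J_2\,(|z_2|/\sigma_2)^r\ge T^{-r/2}(\log T)^{r-o(1)}.$$

The event $0<\theta_2<\sigma_2$ has posterior probability at least $\Phi(z_2)/2$. Since $\rho_{12}(|z_2|+1)\to0$ and $|z_1|\le C$, the conditional probability of $\theta_1\le0$ on this event is bounded below. The posterior probability of an avoidable miss in this round is therefore at least $c\,\Phi(z_2)$.

The regret of a round is the expectation of this nonnegative posterior probability. Restricting the expectation to $E_T$ and summing over rounds gives
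$$R_T-R_{\lfloor T/2\rfloor}\ge T^{(1-r)/2}(\log T)^{r-o(1)}.$$
This proves the claim for $r<1$. For $r=1$, sum the inequality over dyadic horizons. ∎

### D.2 Uniformly good policies

Write $\theta^*=\max_k\theta_k$. Lai and Robbins (1985) show that, for fixed $\theta$, a uniformly good policy tests each suboptimal module $i$ at least
$$\big(2\lambda/(\theta^*-\theta_i)^2-o(1)\big)\log T$$
times in expectation. Their bound applies here because a batch policy is a special case of a sequential one, and $\log(Tb)\sim\log T$. By Fatou's lemma,
$$\liminf\frac{R_T}{\log T}\ge\mathbb E\sum_i\frac{2\lambda\,\mathbf 1\{\theta_i\le\tau<\theta^*\}}{(\theta^*-\theta_i)^2}.$$
Restrict to $\theta_1=\tau+x$ and $\theta_2=\tau-y$ with $x,y\in(0,1)$, and to $\theta_k\in[\tau-2,\tau-1]$ for $k\ge3$. The prior density is bounded below on this set, and $\int_0^1\!\int_0^1(x+y)^{-2}\,dx\,dy=\infty$. The right-hand side is therefore infinite. ∎
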